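# Global practical disturbance rejection with one controller state for classes of minimum-phase nonlinear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Output-feedback controllers for uncertain minimum-phase systems of relative degree $r\ge2$, with output-dependent nonlinearities and matched disturbances (the class $\mathcal C_2$ of Messineo), are built around a filter with $r-1$ states. This paper asks how many controller states are needed, and shows that one is enough for every $r$. The unknown parameters are assumed constant and confined to a known compact set, the control direction is known, and the output is measured without noise.

A smooth, time-invariant, first-order controller then keeps all trajectories bounded under every bounded disturbance. If the disturbance respects a bound fixed at the design stage, the controller steers the whole state, from any initial condition, into a ball of prescribed radius. The result is first proved for a class $\mathcal C_0$ of systems in normal form, with input-to-state stable inverse dynamics and restricted growth in the output derivatives, and is then transferred to $\mathcal C_2$.

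Order one is optimal: for each $r$, there is a plant in $\mathcal C_2$ whose trajectories no $C^1$ static output feedback can keep bounded. For the same plant, every $C^1$ time-invariant controller with fewer than $r-1$ states leaves all equilibria unstable. The construction proves existence and gives no useful estimate of the control effort.

## 1. Introduction

This work determines the least order of a time-invariant output-feedback controller achieving global practical disturbance rejection for two classes of nonlinear systems.

The class that motivates the question is $\mathcal C_2$. It consists of uncertain minimum-phase systems of relative degree $r\ge 2$, with output-dependent nonlinearities of arbitrary growth and a bounded matched disturbance. In the disturbance-free case, Marino and Tomei [2] obtained global asymptotic stability with a controller of order $r-1$; see also [3, Sec. 11.3]. Messineo [1, Theorem 5] treated the disturbed case by means of an open-loop observer, again of order $r-1$. The objective in [1] is global boundedness together with an arbitrarily small ultimate bound. This objective involves no equilibrium, so a linearization cannot decide how many states it requires. It is therefore natural to ask whether the $r-1$ observer states are needed.

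In the time-invariant designs for general relative degree known to the author, the order grows with $r$. This is so for high-gain observers [4]. Among recent designs with related objectives, the regulator in [5] contains a filter of order $r$, and the funnel pre-compensator cascades in [6, 7] have $r(r-1)$ states. Minimal order has been studied by Natarajan and Weiss [8] for local regulation of stable plants, where the exosystem governs the answer. For linear plants, observer states can be traded for a clock, through generalized sampled-data holds [9] or periodic gains [10], or for delay lines [11]. The closest idea is that of [9], where one stored number is replayed through a shaped waveform. A clock, however, is itself additional memory, and a scalar autonomous equation cannot oscillate.

It is shown here that neither an observer nor a clock is required. For every $r$, the objective is met by a controller of the form

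$$
\dot w=\beta(y)-(1+\alpha(y))\,w^3,\qquad u=k_0(y)+h(y,w),\qquad w\in\mathbb R, \tag{1}
$$

with $\alpha\ge0$, $\beta$, $k_0$ and $h$ smooth (Theorems 6 and 8). As in [1], the parameters are constant and range over a known compact set, the control direction is known, and the output is noise-free. The ultimate bound is guaranteed for disturbances below a level chosen in advance. The input gain $\Gamma$, which is known in [1], may here be uncertain.

Theorem 9 gives the matching lower bounds among $C^1$ controllers. Order zero is not enough for boundedness, and a stable equilibrium can require $r-1$ states. To the author's knowledge, the sufficiency of one state is new even for chains of integrators of arbitrary length.

The other class, $\mathcal C_0$, is a normal form in which the proof is carried out. The proof has two main ingredients.

The first (Lemma 4) uses the output in place of a clock. The $y$-axis is divided into short cells. While $y$ crosses a cell, the state $w$ is erased, records one linear combination of the derivatives of $1/|\dot y|$ with respect to $y$, and is replayed into $u$. Over many cells, the average of $u$ reproduces a prescribed function of $y,\dot y,\dots,y^{(r-1)}$, although these derivatives are never stored together.

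This mechanism fails when $y$ crosses the cells too fast, which cannot be excluded in a global problem. The second ingredient (Lemma 3) is a control Lyapunov function that decreases at such states without help from the controller.

Several familiar tools enter the construction: Artstein's condition [12], homogeneous backstepping [13], integration along a flow to obtain strict Lyapunov functions [14], differentiation by integration against moment kernels [15], sampling of a Fourier integral by ridge functions [16], and small-gain reasoning [17].

## 2. Class $\mathcal C_0$ systems

A system belongs to $\mathcal C_0$ if it has the four properties below. Throughout, $r\ge2$ and

$$
x=(y,X)\in\mathbb R^r,\qquad X=(X_1,\dots,X_{r-1})=(\dot y,\dots,y^{(r-1)}).
$$

**Property 2.1.** The system has the form

$$
\dot z=f(z,y,\mu),\qquad y^{(r)}=q(z,x,\mu)+b(y,\mu)(u+\Delta). \tag{2}
$$

The unknown constant $\mu$ lies in a known compact set $\mathcal P$, and $\Delta$ is a bounded measurable function of time. The functions $f$ and $q$ are continuous, and locally Lipschitz in the state. The functions $b$ and $\partial_yb$ are continuous, and $b>0$.

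**Property 2.2.** There are $\beta_z\in\mathcal{KL}$ and $\gamma_z\in\mathcal K$ such that, for every $\mu\in\mathcal P$, every continuous $y(\cdot)$ and all $t\ge t_0$,

$$
|z(t)|\le\max\Big\{\beta_z(|z(t_0)|,t-t_0),\ \gamma_z\big(\max_{[t_0,t]}|y|\big)\Big\}.
$$

**Property 2.3.** There are $p\in(1,r)$, $\gamma_0\in\mathcal K$ and a continuous function $c$ such that

$$
|q(z,x,\mu)|\le c(y)\Big(1+\sum_{j=1}^{r-1}|X_j|^{p/j}\Big)+\gamma_0(|z|).
$$

**Property 2.4.** The controller has access to $y$ only.

**Remark 2.1.** No growth condition is placed on $c$, $b$, $\gamma_0$ or $\gamma_z$. Some restriction in $X$ is unavoidable, since otherwise the unmeasured states may escape in finite time while $y$ stays bounded [18]. Uniformly bounded state-dependent disturbances are covered, because along each solution they are bounded functions of time.

### 2.1 Preliminary results

A *jet curve* is a curve $x=(y,\dot y,\dots,y^{(r-1)})$ with $y\in C^{r-1}$. Define the vector fields

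$$
A=X_1\partial_y+\sum_{j=1}^{r-2}X_{j+1}\partial_{X_j},\qquad B=\partial_{X_{r-1}} .
$$

Along a Lipschitz jet curve, a $C^1$ function $V$ satisfies $\dot V=AV+y^{(r)}BV$ almost everywhere. The function $V$ satisfies *Artstein's condition* at $x$ if $BV(x)\ne0$ or $AV(x)<0$.

Let $D_R(y,X)=(y,RX_1,\dots,R^{r-1}X_{r-1})$ for $R>0$. Note that $y$ is not scaled. A function $V$ has *degree* $k$ if $V\circ D_R=R^kV$, and is *logarithmic* if $V\circ D_R=V+\log R$. The field $A$ raises the degree by one and $B$ lowers it by $r-1$, with logarithmic functions counted as having degree zero.

Finally, $\chi:[0,\infty)\to[0,1]$ is a fixed smooth non-increasing function, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

**Lemma 1.** *For all $C,\varepsilon>0$ there is $\eta>0$ with the following property. Let $x$ be a jet curve on an interval of length at most $C$, with*

$$
|x(t)|\le C,\qquad |x(t)-x(t')|\le C|t-t'|+\eta .
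$$

*Then $x$ spends a time at most $\varepsilon$ in the set $\{\min(|y|,|X_1|)\le\eta,\ |X|\ge\varepsilon\}$.*

*Proof.* Suppose not. Take counterexamples $x^i$ on $[0,t_i]$, with $\eta_i\to0$ and $t_i\to t_\infty$, and extend them by constants to $[0,C]$. The Arzelà–Ascoli argument gives a uniformly convergent subsequence. Its limit $x$ is Lipschitz and is a jet curve on $[0,t_\infty]$.

The times that belong to infinitely many of the exceptional sets form a subset of $[0,t_\infty]$ of measure at least $\varepsilon$. On this subset, $yX_1=0$ and $|X|\ge\varepsilon$.

However, the derivative of a Lipschitz function vanishes almost everywhere on the zero set of that function. Applying this successively to $y,X_1,\dots,X_{r-2}$ gives $X=0$ almost everywhere on $\{yX_1=0\}$, a contradiction. $\square$

**Lemma 2.** *There are functions $N(X)$ and $\kappa(X)$, smooth for $X\neq0$ and of degrees $1$ and $r$ respectively, such that $N$ is positive definite and*

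$$
(A+\kappa B)N\le-N^2\qquad (X\ne0). \tag{3}
$$

*Proof.* The argument is that of [13], by induction on the number $k$ of variables $X_1,\dots,X_k$. At stage $k$, the function $\kappa$ has degree $k+1$. For $k=1$, take $N=|X_1|$ and $\kappa=-X_1|X_1|$.

Given $(N,\kappa)$ for $k$ variables, consider

$$
V=N^{2k+2}+(X_{k+1}-\kappa)^2 .
$$

This function is positive definite and of degree $2k+2$. It is $C^1$, since the partial derivatives of $N^{2k+2}$ and $\kappa$ have positive degree. If $\partial_{X_{k+1}}V=0$ at a nonzero point, then $X_{k+1}=\kappa$ and $(X_1,\dots,X_k)\neq0$, so $AV<0$ by the induction hypothesis.

Artstein's condition on the unit sphere is open in the $C^1$ topology. Approximate $V^{1/(2k+2)}$ on the sphere by a smooth positive function, and extend the latter with degree one to a function $N_+$. For $M$ large, the function $\kappa_+=-MN_+^{2k+2}\partial_{X_{k+1}}N_+$, of degree $k+2$, gives $(A+\kappa_+B)N_+\le-c_0N_+^2$ for some $c_0>0$. Replacing $N_+$ by $c_0N_+$ completes the step. $\square$

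From now on, $N$ stands for $N(X)$, and $c_1>0$ is a constant with $|X_1|\le c_1N$.

**Lemma 3.** *Let $0<\varepsilon\le1$, let $1<p<\bar p<r$, and let $\zeta:\mathbb R\to[1,\infty)$ be continuous. There are a $C^2$ function $W:\mathbb R^r\to\mathbb R$ with compact sublevel sets and a constant $C_0>0$ such that:*

1. *$W(x)\le1$ implies $|x|\le\varepsilon$.*
2. *$W$ satisfies Artstein's condition on $\{W\ge0\}$.*
3. *$\zeta(y)\le C_0e^{W(x)}$ for all $x$.*
4. *For every $\rho$ there is $R$ such that, whenever $|y|\le\rho$ and $N\ge R$,*
$$
e^{W}\le N^p,\qquad AW+N^{\bar p}|BW|\le-1 .
$$

*Proof.* **Step 1: a control Lyapunov function that is logarithmic for large $N$.** Put $S_j=A^{j-1}(X_1+\tanh y)$ for $1\le j\le r-1$. The map $(y,X)\mapsto(y,S)$ is a triangular diffeomorphism, and $B=\partial_{S_{r-1}}$ in the new coordinates. Let $N_0=1/(2c_1)$, define $a>0$ by $2ac_1=N_0^{2r}/(1+N_0^{2r})$, and set

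$$
W_\flat=\frac1{2r}\log\big(1+N(S)^{2r}\big)+a\log\cosh y .
$$

This function is $C^2$, because the second derivatives of $N^{2r}$ have positive degree. Where $BW_\flat=0$, inequality (3) gives

$$
AW_\flat\le-\frac{N(S)^{2r+1}}{1+N(S)^{2r}}+a\,(S_1-\tanh y)\tanh y .
$$

The right-hand side is negative if $N(S)\ge N_0$, by the choice of $a$. It is also negative if $N(S)\le N_0$ and $|y|\ge1$, since then $|S_1|\le\frac12<\tanh1$. Hence $W_\flat$ satisfies Artstein's condition outside a compact set.

Since $ac_1\le\frac12$, the logarithmic function $L_0=\log N+a\log\cosh y$ satisfies

$$
(A+\kappa B)L_0\le-N/2 . \tag{4}
$$

Each $S_j-X_j$ is a polynomial in $\tanh y$ and $X$, of degree $j-1$ with respect to $D_R$. Thus, for $X$ near $\{N=1\}$ and $R$ large, $(W_\flat-L_0)(D_R(y,X))$ is a smooth function of $(\tanh y,X,1/R)$ that vanishes at $1/R=0$. It follows that, as $N\to\infty$ and uniformly in $y$,

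$$
W_\flat-L_0=O(1/N),\qquad (A+\kappa B)(W_\flat-L_0)=O(1).
$$

Let $W_0=L_0+\chi(N/R_0)(W_\flat-L_0)$, which equals $W_\flat$ for $N\le R_0$ and $L_0$ for $N\ge2R_0$. For $N\ge R_0$, one has $(A+\kappa B)W_0\le-N/2+O(1)$, with a constant independent of large $R_0$. Fix $R_0$ large. Then $W_0$ satisfies Artstein's condition outside a compact set, and

$$
W_0\ge a\log\cosh y+\log(1+N)-\text{const}. \tag{5}
$$

Fix $\ell$ such that Artstein's condition holds on $\{W_0\ge\ell\}$.

**Step 2: decrease without control near $y=0$.** For $\eta\in(0,1]$ and $s\in[0,1]$, let

$$
\varphi(y)=\chi(2|y|/\eta),\qquad F_s=N^{-1}\big(A+(1-s\varphi)\kappa B\big)\quad\text{on }\{X\ne0\}.
$$

One has $|F_sy|\le c_1$, and $|F_s\log N|$ is bounded independently of $s$ and $\eta$. Hence the flow $\phi_s^t$ of $F_s$ is complete. It commutes with $D_R$. With $M=\sup|\kappa BL_0|/N<\infty$, inequality (4) gives

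$$
F_sL_0\le-\tfrac12+sM\varphi .
$$

Consider the integral curves on $0\le t\le1$ that start at $N=1$ and meet $\{|y|\le1\}$. They remain in a compact subset of $\{X\ne0\}$ that is independent of $s$ and $\eta$. After a change of time with rate bounded above and below, they are uniformly Lipschitz jet curves. By Lemma 1 and dilation invariance, $\eta$ can therefore be fixed so that

$$
M\int_0^1\varphi\circ\phi_s^t\,dt\le\tfrac14
$$

everywhere, for all $s\in[0,1]$. Define

$$
L_s=L_0+sM\int_0^1(1-t)\,\varphi\circ\phi_s^t\,dt .
$$

Integration by parts gives

$$
F_sL_s=F_sL_0-sM\varphi+sM\int_0^1\varphi\circ\phi_s^t\,dt\le-\tfrac14 .
$$

Thus $L_s$ is logarithmic, is smooth in $(s,x)$, and satisfies Artstein's condition on $\{X\ne0\}$. It equals $L_0$ for $|y|\ge1+c_1$. Moreover, $AL_1<0$ for $|y|\le\eta/2$.

**Step 3: changes of the output scale.** For an increasing diffeomorphism $\Phi$ of $\mathbb R$, let $\Phi^\sharp=(\Phi,A\Phi,\dots,A^{r-1}\Phi)$. This is a diffeomorphism of $\mathbb R^r$ that commutes with $D_R$, and

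$$
B(V\circ\Phi^\sharp)=\Phi'\cdot(BV)\circ\Phi^\sharp,\qquad
A(V\circ\Phi^\sharp)=(AV)\circ\Phi^\sharp+(A^r\Phi)\cdot(BV)\circ\Phi^\sharp .
$$

Composition with $\Phi^\sharp$ therefore preserves Artstein's condition. On intervals where $\Phi$ is linear, $A^r\Phi=0$, so it also preserves the inequality $AV<0$.

Take $\Lambda\ge1$ with $\{W_0\le\ell+1\}\subset\{|x|\le\Lambda\varepsilon\}$. Choose a smooth odd $\Phi$ with $\Phi'\ge1$, such that $\Phi(y)=\Lambda y$ for $|y|\le1$ and $a\log\cosh\Phi(y)\ge\log\zeta(y)$ for $|y|\ge2$. By (5), the function

$$
\bar W=W_0\circ\Phi^\sharp-\ell
$$

has compact sublevel sets and satisfies points (1)–(3). It remains to modify it so as to obtain point (4).

For $s\ge2$, define

$$
\Phi_s(y)=\chi(|y|/s)\frac{\eta y}{2s}+\big(1-\chi(|y|/s)\big)\Phi(y),
$$

and for $1\le s\le2$, let $\Phi_s=(2-s)\Phi+(s-1)\Phi_2$. These maps are increasing diffeomorphisms, because $\chi$ is non-increasing and $|\Phi(y)|\ge|y|$. Set

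$$
G_s=L_s\circ\Phi^\sharp-\ell\quad(0\le s\le1),\qquad G_s=L_1\circ\Phi_s^\sharp-\ell\quad(s\ge1).
$$

On $\{X\neq0\}$, these functions have the following features.

- Each $G_s$ is logarithmic and satisfies Artstein's condition.
- For each integer $n\ge0$, the family is smooth in $(s,x)$ for $s\in[n,n+1]$. For such $s$, one has $G_s=G_0$ when $|y|\ge\rho_n:=2n+4+c_1$.
- If $s\ge2$, then $AG_s<0$ for $|y|\le s$.

**Step 4: slow interpolation.** Let $l_0<l_1<\cdots$ be a divergent sequence, to be chosen. Let $s(\cdot)$ be a smooth function that vanishes on $(-\infty,l_0]$, equals $n$ near $l_n$, and satisfies $0\le s'\le2/(l_{n+1}-l_n)$ on $[l_n,l_{n+1}]$. Define

$$
W=\bar W+G_{s(\log N)}-G_0 ,
$$

where the correction is zero near $X=0$. Then $W=\bar W$ outside the locally finite union of the compact sets

$$
Z_n=\{|y|\le\rho_n,\ l_n\le\log N\le l_{n+1}\}.
$$

If $l_n$ is large, then $\bar W=G_0$ near $Z_n$, so that $W=G_{s(\log N)}$ there.

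Below, $C_n$ denotes constants that do not depend on the sequence $(l_i)$. On $Z_n$ one has $|W-\log N|\le C_n$. Since $\partial_sG_s$ has degree zero, one also has

$$
N^{-1}|AW-AG_s|+N^{r-1}|BW-BG_s|\le\frac{C_n}{l_{n+1}-l_n},
$$

where $G_s$ is differentiated with $s$ frozen at $s(\log N)$.

For $|y|\le\rho_n$ and $s\in[n,n+1]$, the pairs $(N^{-1}AG_s,\,N^{r-1}BG_s)$ form a compact subset of the open set $\{(v_1,v_2):v_1<0\text{ or }v_2\ne0\}$. Hence $W$ satisfies Artstein's condition on $Z_n$ once $l_{n+1}-l_n$ is large. For the same reason, if $n\ge2$, then

$$
AW\le-N/C_n,\qquad |BW|\le C_nN^{1-r}\qquad\text{on }Z_n\cap\{|y|\le n\}.
$$

If $l_n$ is also large, then $W>n+1$ and $e^W\ge\zeta(y)$ on $Z_n$. Since $p>1$ and $\bar p<r$, both inequalities of point (4) then hold on $Z_n\cap\{|y|\le n\}$ for $n\ge2$.

All these requirements are lower bounds on $l_n$ or on $l_{n+1}-l_n$, so they can be met recursively. Compactness of the sublevel sets and points (1)–(3) then pass from $\bar W$ to $W$, and point (4) holds. $\square$

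The next lemma replaces the observer. It is essential that the bound $U$ does not depend on $C$ or $\varepsilon$.

**Lemma 4.** *Let $I=[m,m+1)$. Let $g:\bar I\times\mathbb R^{r-1}\to\mathbb R$ be smooth, with compact support disjoint from $\{X_1=0\}$. There is $U>0$ such that, for all $C,\varepsilon>0$, there are smooth functions $\alpha(y)\ge0$, $\beta(y)$ and $h(y,w)$ with the following properties.*

1. *They vanish for $y$ outside a compact subset of $(m,m+1)$, and $|\beta|\le\varepsilon$, $|h|\le U$.*
2. *Let $x$ be a $C$-Lipschitz jet curve on $[t_0,t_1]$, with $t_1-t_0\le1$ and $|x|\le C$. Let $w$ be any $C^1$ function satisfying $\dot w=\beta(y)-(1+\alpha(y))w^3$ whenever $y\in I$. Then*
$$
\Big|\int_{t_0}^{t_1}\big(h(y,w)-\mathbf 1_I(y)\,g(x)\big)\,dt\Big|\le\varepsilon .
$$

*Proof.* **Step 1: representation of $g$.** While $\dot y\ne0$, regard $\tau=1/|\dot y|$ as a function of $y$. Its derivatives with respect to $y$ are

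$$
T_j=(X_1^{-1}A)^j|X_1|^{-1},\qquad 0\le j\le r-2 .
$$

For $j\ge1$, $T_j$ equals $-X_{j+1}/(|X_1|X_1^{j+1})$ plus a function of $X_1,\dots,X_j$. Hence $X\mapsto T=(T_0,\dots,T_{r-2})$ maps each half-space $\{\pm X_1>0\}$ diffeomorphically onto $\{T_0>0\}$. Denote the inverses by $X^\pm(T)$.

Choose $\lambda>0$ so that $\lambda T_0<2\pi$ on the support of $g$, and write $E=e^{i\lambda T_0}$. The functions

$$
Q_\pm(y,T)=\frac{5\,T_0\,g(y,X^\pm(T))}{E(E-1)},
$$

extended by zero, are smooth and compactly supported in $\bar I\times\mathbb R^{r-1}$. In particular, $Q_\pm(y,0)=0$.

Let $\Pi$ be the probability measure on $\mathbb R^{r-1}$ with density proportional to $(1+|\omega|)^{-r}$. Fourier inversion gives

$$
Q_\pm(y,T)=\int c_\pm(y,\omega)e^{i\omega\cdot T}\,\Pi(d\omega),
$$

where $c_\pm$ and $\partial_yc_\pm$ are continuous and decay rapidly in $\omega$, uniformly in $y$. Take a sequence $\omega_1,\omega_2,\dots$ whose empirical measures converge weakly to $\Pi$. Then

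$$
Q^J_\pm(y,T):=\frac1J\sum_{j=1}^Jc_\pm(y,\omega_j)e^{i\omega_j\cdot T}\ \longrightarrow\ Q_\pm(y,T). \tag{6}
$$

The convergence is uniform on compact sets, because the $Q_\pm^J$ have a common Lipschitz constant.

**Step 2: the cells.** Fix the following smooth functions of $\sigma\in[0,5]$.

- *Erasure.* The function $\varrho\ge0$ is supported in $(0,1)\cup(4,5)$ and has integral $1$ over each of these intervals.
- *Measurement.* The functions $\psi_0,\dots,\psi_{r-2}$ are supported in $(2,3)$. For $0\le k,l\le r-2$, the integral $\int\psi_l\,\sigma^k/k!\,d\sigma$ is $1$ if $k=l$ and $0$ otherwise.
- *Replay.* The functions $\vartheta_-,\gamma_-$ are supported in $(1,2)$, and $\vartheta_+,\gamma_+$ in $(3,4)$. They satisfy $\int\vartheta_\pm=\lambda$, and $\gamma_\pm=1$ on an interval containing the support of $\vartheta_\pm$.

Let $\delta>0$ be such that $1/(5J\delta)$ is an integer, and put $\nu=\delta^{2r}$. Divide $I$ into *blocks* of length $5J\delta$, and each block into $J$ *cells* of length $5\delta$.

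Consider the $j$-th cell of the block with left endpoint $\bar y$. Parametrize it by $y=y_0+\delta\sigma$, $0\le\sigma\le5$, and write $\omega=\omega_j=(\omega^0,\dots,\omega^{r-2})$ and $c_\pm=c_\pm(\bar y,\omega_j)$. On this cell, define

$$
\begin{aligned}
\alpha&=\delta^{-4r-3}\varrho(\sigma),\\
\beta&=\frac{\nu}{\delta}\Big(\vartheta_-(\sigma)+\vartheta_+(\sigma)+\sum_{l=0}^{r-2}\omega^l\delta^{-l}\psi_l(\sigma)\Big),\\
\Psi&=\delta\,\chi(|w|/\nu^{1/3})\,\operatorname{Re}\big[(c_-\gamma_-(\sigma)+c_+\gamma_+(\sigma))\,e^{iw/\nu}\big],\\
h&=\partial_w\Psi\cdot\big(\beta-(1+\alpha)w^3\big).
\end{aligned} \tag{7}
$$

Extend all four functions by zero for $y\notin I$.

On the support of $\Psi$ one has $\alpha=0$, $\psi_l=0$ and $|w|^3\le8\nu$. There, $|\beta|\le\text{const}\cdot\nu/\delta$ and $|\partial_w\Psi|\le\text{const}\cdot\delta/\nu$, with constants independent of $J$ and $\delta$. Hence, for some $U$ independent of $J$ and $\delta$,

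$$
|h|\le U,\qquad|\partial_y\Psi|\le U,\qquad|\Psi|\le U\delta .
$$

For fixed $J$, one has $\sup|\beta|=O(\delta^{r+1})$. Point (1) therefore holds for $\delta$ small.

Along the curves in point (2), the definition of $h$ gives the identity

$$
h(y,w)=\frac{d}{dt}\Psi(y,w)-\partial_y\Psi(y,w)\,\dot y . \tag{8}
$$

**Step 3: crossing one block.** Fix $v>0$ such that $2Uv\le\varepsilon/3$ and $g=0$ for $|X_1|\le2v$. In the rest of the proof, the constants in $O(\cdot)$ may depend on $g,C,v,J$. They do not depend on $\delta$, on the curve, or on $w$.

Suppose that $y$ crosses a whole block with $\dot y\ge v$. Then $1/C\le\tau\le1/v$, and $\tau,\dots,\tau^{(r-2)}$ are bounded Lipschitz functions of $y$, with constants depending only on $C$ and $v$. Let $T$ be the vector of their values at $\bar y$. In each cell,

$$
\frac{dw}{d\sigma}=\delta\tau\big(\beta-(1+\alpha)w^3\big).
$$

On $0\le\sigma\le1$ one has $\beta=0$. Either $w$ vanishes there, or $d(w^{-2})/d\sigma\ge2\delta^{-4r-2}\varrho/C$. Hence $\theta:=w/\nu$ satisfies $\theta(1)=O(\delta)$, whatever the value of $w$ on entry.

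On $1\le\sigma\le4$ one has $\alpha=0$. The cubic term cannot increase $|w|$, so $\theta=O(\delta^{2-r})$ and $w=O(\delta^{r+2})$. For $\delta$ small, the cut-off factor in $\Psi$ is therefore equal to $1$. The cubic term contributes $O(\delta\nu^2\delta^{6-3r})=O(\delta)$ to $\theta$.

Taylor's formula gives

$$
\tau(y_0+\delta\sigma)=\sum_{k=0}^{r-2}\tau^{(k)}(y_0)\frac{(\delta\sigma)^k}{k!}+O(\delta^{r-1}),
$$

and hence

$$
\int\tau\,\delta^{-l}\psi_l\,d\sigma=T_l+O(\delta),\qquad\int\tau\,\vartheta_\pm\,d\sigma=\lambda T_0+O(\delta).
$$

Up to $O(\delta)$, the phase $\theta$ thus takes the following values on the parts of the cell where $\gamma_\pm$ varies.

| Part of the cell | Value of $\theta$ |
|---|---|
| $\gamma_-$ goes from $0$ to $1$ | $0$ |
| $\gamma_-$ goes from $1$ to $0$ | $\lambda T_0$ |
| $\gamma_+$ goes from $0$ to $1$ | $\lambda T_0+\omega\cdot T$ |
| $\gamma_+$ goes from $1$ to $0$ | $2\lambda T_0+\omega\cdot T$ |

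Consequently,

$$
-\int_{\text{cell}}\partial_y\Psi\,\dot y\,dt=\delta\operatorname{Re}\big[(E-1)c_-+E(E-1)c_+e^{i\omega\cdot T}\big]+O(\delta^2).
$$

Summation over the block gives

$$
-\int_{\text{block}}\partial_y\Psi\,\dot y\,dt=J\delta\operatorname{Re}\big[(E-1)Q_-^J(\bar y,0)+E(E-1)Q_+^J(\bar y,T)\big]+O(\delta^2).
$$

The vectors $0$ and $T$ lie in a compact set determined by $C$ and $v$. Let $o_J$ be the largest error in (6) for $y\in\bar I$ and $T$ in this set, so that $o_J\to0$.

If $Q_\pm^J$ is replaced by $Q_\pm$, the main term above becomes $5J\delta\,T_0\,g(\bar y,X^+(T))$, which equals $\int_{\text{block}}g\,dt+O(\delta^2)$. Therefore

$$
\Big|\int_{\text{block}}\big(\partial_y\Psi\,\dot y+g\big)\,dt\Big|\le4J\delta\,o_J+O(\delta^2). \tag{9}
$$

If the block is crossed with $\dot y\le-v$, erasure takes place on $(4,5)$ and the zones are visited in reverse order. Since $dt=\delta\tau|d\sigma|$, each zone adds the same amount to $\theta$ as before. The computation is unchanged except that the signs $+$ and $-$ exchange roles, and (9) again holds.

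**Step 4: summation.** Divide $[t_0,t_1]$ into at most $1+C/v$ intervals of length at most $v/C$. On each of them, either $|\dot y|\le2v$ throughout, or $|\dot y|\ge v$ throughout.

On intervals of the first kind, $g=0$ and $|\partial_y\Psi\,\dot y|\le2Uv$.

On intervals of the second kind, $y$ is monotone. Each such interval contains at most two incomplete block crossings, which contribute $O(\delta)$. Since the total variation of $y$ is at most $C$, there are at most $C/(5J\delta)$ complete crossings in all.

By (8) and (9), the integral in point (2) is bounded in absolute value by $2Uv+Co_J+O(\delta)$. Choose first $J$ large and then $\delta$ small. $\square$

**Lemma 5.** *Let $b$ be as in Property 2.1, and let $\varepsilon,p,\bar p,W$ be as in Lemma 3. For a continuous function $\tilde c\ge0$ and a constant $D>0$, put*

$$
\bar d(x)=\tilde c(y)(1+N^p)+De^{W(x)},\qquad K_n=\{n\le W\le n+2\},\quad n=0,1,\dots
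$$

*There are a controller (1) with $|\beta|\le\varepsilon^3/2$ and numbers $a_n\in(0,\frac14]$ with the following property. Suppose that, on $[t_0,t_1]$, this controller is in feedback with*

$$
y^{(r)}=d(t)+b(y,\mu)u,\qquad|d(t)|\le\bar d(x(t)),\qquad\mu\in\mathcal P,
$$

*and that $x$ stays in $K_n$. Then, whatever the value of $w(t_0)$,*

$$
W(x(t_1))\le W(x(t_0))-2a_n(t_1-t_0)+2a_n . \tag{10}
$$

*Proof.* Let $I_m=[m,m+1)$ for $m\in\mathbb Z$, and let $b_+(y)=\max_\mu b(y,\mu)$. By point (4) of Lemma 3, for each $m$ and each $U\ge0$ there is $R(m,U)>0$ such that

$$
\bar d+b_+U\le N^{\bar p},\qquad AW+N^{\bar p}|BW|\le-1\qquad\text{if }y\in\bar I_m,\ N\ge R(m,U). \tag{11}
$$

**Step 1: a feedback of $x$.** The function

$$
\mathcal H(x,u)=AW+\bar d\,|BW|+\max_{\mu\in\mathcal P}\,b(y,\mu)\,u\,BW
$$

is continuous, and convex in $u$. By Artstein's condition, at each point of $\{W\ge0\}$ it is negative for some $u$. A partition of unity gives a smooth function $k$ on $\mathbb R^r$ with $\mathcal H(x,k(x))<0$ on $\{W\ge0\}$.

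Define

$$
k_0(y)=k(y,0),\qquad \bar k_m=\max_{\bar I_m}|k_0|,\qquad R_m=R(m,\bar k_m),
$$

and, on $\bar I_m\times\mathbb R^{r-1}$,

$$
\tilde g_m=\chi(N/R_m)\,(k-k_0).
$$

Each $\tilde g_m$ is smooth, has compact support and vanishes at $X=0$. Let $\tilde g=\sum_m\mathbf 1_{I_m}\tilde g_m$.

By (11), $\mathcal H(x,k_0(y))\le-1$ for $y\in\bar I_m$ and $N\ge R_m$. Convexity then gives $\mathcal H(x,k_0+\tilde g_m)<0$ on $\{W\ge0,\ y\in\bar I_m\}$. The compact set $K_n$ meets finitely many of these closed strips. Hence there is $a_n\in(0,\frac14]$ with

$$
\mathcal H(x,k_0+\tilde g)\le-4a_n\qquad\text{on }K_n . \tag{12}
$$

**Step 2: removal of a layer around $X_1=0$.** Let $M_n\ge1$ be an upper bound on $K_n$ for the three quantities

$$
|x|,\qquad b_+|BW|,\qquad |X|+N^{\bar p}+\bar d+b_+(|k_0|+|\tilde g|).
$$

On $K_n$, $|\tilde g|$ is at most a constant times $|X|$. By Lemma 1, there is therefore $\eta_n>0$ such that every jet curve in $K_n$ of duration at most $1$ that satisfies

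$$
|x(t)-x(t')|\le M_n|t-t'|+\eta_n \tag{13}
$$

also satisfies

$$
M_n\int\mathbf 1_{\{|X_1|\le\eta_n\}}|\tilde g|\,dt\le a_n . \tag{14}
$$

Choose $\hat\eta_m>0$ not exceeding $\eta_n$ for any of the finitely many $n$ for which $K_n$ meets the support of $\tilde g_m$. Put

$$
g_m=\big(1-\chi(2|X_1|/\hat\eta_m)\big)\tilde g_m,\qquad g=\sum_m\mathbf 1_{I_m}g_m .
$$

Then $|g|\le|\tilde g|$, and $|g-\tilde g|\le\mathbf 1_{\{|X_1|\le\eta_n\}}|\tilde g|$ on $K_n$.

**Step 3: the controller.** Let $U_m$ be the constant that Lemma 4 assigns to $g_m$. Let $\mathcal J_n$ be the set of those $m$ for which $K_n$ meets the compact set

$$
\{y\in\bar I_m,\ N\le R(m,U_m+\bar k_m)\}.
$$

Each $\mathcal J_n$ is finite, and each $m$ belongs to only finitely many $\mathcal J_n$.

Under any controller (1) with $|h|\le U_m$ for $y\in I_m$, the curves in the statement that stay in $K_n$ have a common Lipschitz constant $M_n^*\ge M_n$. This constant depends only on data already fixed.

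For each $m$, apply Lemma 4 to $g_m$ with a constant $C$ such that $C\ge M_n^*$ whenever $m\in\mathcal J_n$, and with a tolerance $\varepsilon_m\le\varepsilon^3/2$ to be chosen. Let $\alpha,\beta,h$ be the sums over $m$ of the resulting functions. Together with $k_0$, they define a smooth controller (1).

Along a closed-loop curve in $K_n$ of duration at most $1$, define

$$
\mathcal E_n(t)=\sum_{m\in\mathcal J_n}\mathbf 1_{I_m}(y)\big(h(y,w)-g(x)\big).
$$

The integral of $\mathcal E_n$ over any subinterval is at most $\sum_{m\in\mathcal J_n}\varepsilon_m$ in absolute value. The weights $b$ and $b\,BW$ are bounded and Lipschitz along the curve, with constants independent of $\mu$ and of the tolerances. Integration by parts shows that, on every subinterval,

$$
\Big|\int b\,\mathcal E_n\,dt\Big|\le\eta_n,\qquad\Big|\int b\,BW\,\mathcal E_n\,dt\Big|\le a_n, \tag{15}
$$

provided that the $\varepsilon_m$ with $m\in\mathcal J_n$ are small enough. Each $\varepsilon_m$ is subject to finitely many such requirements, so (15) can be arranged for all $n$ at once.

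**Step 4: the estimate.** Assume first that $t_1-t_0\le1$. At times when $y\in I_m$ with $m\notin\mathcal J_n$, one has $\mathcal E_n=0$, and (11) gives $|y^{(r)}|\le N^{\bar p}$ and $\dot W\le-1$. At all other times, $u=k_0+g+\mathcal E_n$.

In both cases, $|X|+|y^{(r)}-b\,\mathcal E_n|\le M_n$. The first inequality in (15) then gives (13), and hence (14). Using (12), one also has, in both cases,

$$
\dot W\le-4a_n+M_n\mathbf 1_{\{|X_1|\le\eta_n\}}|\tilde g|+b\,BW\,\mathcal E_n .
$$

Integration gives $W(x(t_1))-W(x(t_0))\le-4a_n(t_1-t_0)+2a_n$.

A general interval splits into at most $t_1-t_0+1$ pieces of length at most $1$. Adding the estimates gives (10). $\square$

### 2.2 Closed-loop stability analysis

**Theorem 6.** *Let system (2) satisfy Properties 2.1–2.4, and fix $\varepsilon>0$ and $\bar\Delta>0$. There is a smooth controller of the form (1) such that, for every $\mu\in\mathcal P$:*

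1. *For every bounded $\Delta$ and every initial condition, the closed-loop solution exists for all $t\ge0$ and is bounded. The bound depends only on bounds for $\Delta$ and for the initial condition.*
2. *If $|\Delta|\le\bar\Delta$, then $\max\{|z(t)|,|x(t)|,|w(t)|\}\le\varepsilon$ for all $t\ge t^*$, where $t^*$ depends only on a bound for the initial condition.*

*Proof.* Choose $\varepsilon'\in(0,\min\{1,\varepsilon\}]$ with $\gamma_z(\varepsilon')\le\varepsilon$, and choose $\bar p\in(p,r)$. Apply Lemma 3 with accuracy $\varepsilon'$ and with $\zeta(y)=1+\gamma_0(\gamma_z(|y|))$.

By Property 2.3 and the inequality $|b\Delta|\le b_+^2+\Delta^2$, the term $d=q+b\Delta$ satisfies

$$
|d|\le\tilde c(y)(1+N^p)+\gamma_0(|z|)+\Delta^2
$$

for some continuous $\tilde c$. Take the controller of Lemma 5, with this $\tilde c$ and with $D=e^2C_0+\bar\Delta^2$.

Since $|\beta|\le\varepsilon^3/2$, one has $\frac{d}{dt}|w|\le-|w|^3/2$ whenever $|w|\ge\varepsilon$. As long as the solution exists, $|w|\le\max\{|w(0)|,\varepsilon\}$, and $|w|\le\varepsilon$ for $t\ge\varepsilon^{-2}$.

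Suppose now that, for some $n\ge0$ and $t\ge t_0$,

$$
\max_{[t_0,t]}W\le n+2,\qquad\gamma_0\big(\beta_z(|z(t_0)|,t-t_0)\big)\le C_0e^{n+2},\qquad\Delta(t)^2\le\bar\Delta^2e^n . \tag{16}
$$

Property 2.2 and point (3) of Lemma 3 then give $\gamma_0(|z(t)|)+\Delta(t)^2\le De^n$. If in addition $x(t)\in K_n$, it follows that $|d(t)|\le\bar d(x(t))$. Thus (10) applies on every interval on which (16) holds and $x$ stays in $K_n$.

To prove point (1), choose $n$ so large that $W(x(0))\le n+1$ and that the last two inequalities in (16) hold with $t_0=0$ for all $t$. Suppose that $W$ reaches $n+2$ for the first time at $t_1$. Applying (10) from the last earlier time at which $W=n+1$ gives $W(x(t_1))\le n+\frac32$, a contradiction. Hence $W<n+2$ throughout. The states $x$, $z$ and $w$ are then bounded as claimed, and the solution is global.

To prove point (2), suppose that $W\le n+2$ on $[t_0,\infty)$ for some $n\ge0$. After a delay that depends only on the bound for $z$, condition (16) holds permanently. From then on, by (10), $x$ cannot remain in $K_n$ for longer than $1+1/a_n$. So $W$ falls below $n$. Applying (10) to each later excursion above $n$ shows that $W\le n+\frac12$ thereafter.

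Since $n+\frac12\le(n-1)+2$, the argument can be repeated down to $n=0$. Hence, after a time that depends only on a bound for the initial condition, $W\le\frac12$ and therefore $|x|\le\varepsilon'$. By Property 2.2, $|z|\le\varepsilon$ after a further uniform delay. $\square$

## 3. Class $\mathcal C_2$ systems

The class $\mathcal C_2$ of [1] is specified by the four properties below. Here $\Gamma$ is also allowed to depend on the unknown parameter.

**Property 3.1.** The system has the form

$$
\begin{aligned}
\dot\xi&=F(\mu)\xi+G(y,\mu)y+\bar g(\mu)\Gamma(y,\mu)(u+\Delta),\\
\dot y&=H(\mu)\xi+K(y,\mu)y .
\end{aligned} \tag{17}
$$

All functions are smooth and $\Gamma>0$. The unknown constant $\mu$ lies in a known compact set $\mathcal P$, and $\Delta$ is bounded and measurable.

**Property 3.2.** For each $\mu\in\mathcal P$, the zero dynamics associated with $y$ are asymptotically stable.

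**Property 3.3.** For each $\mu\in\mathcal P$, the relative degree is $r\ge2$, and $H(\mu)F(\mu)^{r-2}\bar g(\mu)\ge b_0>0$.

**Property 3.4.** The controller has access to $y$ only.

### 3.1 Preliminary results

The filtered transformation of [2] will be used in the form given in [3, Sec. 11.3] and [1, Property 3.5]. Adjoin to (17) the equations

$$
\dot v_i=-v_i+v_{i+1}\quad(2\le i\le r),\qquad v_{r+1}:=\Gamma(y,\mu)(u+\Delta), \tag{18}
$$

and let $v=(v_2,\dots,v_r)$. The cited result provides matrices $P_1(\mu),P_2(\mu)$ such that $z=\xi-P_1(\mu)v-P_2(\mu)y$ satisfies

$$
\dot z=\tilde F(\mu)z+\tilde G(y,\mu)y,\qquad\dot y=\tilde H(\mu)z+\tilde K(y,\mu)y+\tilde b(\mu)v_2 . \tag{19}
$$

All these functions are smooth, $\tilde b>0$, and $\tilde F(\mu)$ is Hurwitz on $\mathcal P$. The transformation treats $v_{r+1}$ as an arbitrary input, so the dependence of $\Gamma$ on $\mu$ plays no role.

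In this paper, (18) is used only in the analysis. It is not part of the controller.

**Lemma 7.** *Under Properties 3.1–3.4, system (17)–(18), written in the variables $(z,x)$, belongs to $\mathcal C_0$. The maps from $(\xi,y,v)$ to $(z,x)$ and back are continuous, jointly with $\mu$, and preserve the origin.*

*Proof.* By (18) and (19),

$$
\tilde b\,v_{j+2}=\Big(\frac d{dt}+1\Big)^j\big(\dot y-\tilde Hz-\tilde K(y,\mu)y\big),\qquad0\le j\le r-1 .
$$

Eliminate the derivatives of $z$ by means of (19). For $j\le r-2$, these relations give a triangular change of variables between $v$ and $X$, which proves the second assertion.

For $j=r-1$, they give (2) with $b=\tilde b\,\Gamma$. The function $q$ is a term linear in $z$, plus a sum of time derivatives of order at most $r-1$ of smooth functions of $(y,\mu)$. The $j$-th such derivative is a polynomial in $X$, of degree $j$ with respect to $D_R$, with coefficients continuous in $(y,\mu)$. Property 2.3 therefore holds with any $p\in(r-1,r)$.

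Finally, $\tilde F$ is continuous and Hurwitz on the compact set $\mathcal P$, so $e^{\tilde F(\mu)t}$ decays exponentially, uniformly in $\mu$. Variation of constants in (19) gives Property 2.2. $\square$

### 3.2 Closed-loop stability analysis

**Theorem 8.** *Let system (17) satisfy Properties 3.1–3.4, and fix $\varepsilon>0$ and $\bar\Delta>0$. There is a smooth, time-invariant, first-order controller of the form (1) such that, for every $\mu\in\mathcal P$:*

1. *For every bounded $\Delta$, all closed-loop solutions are global and bounded. The bound depends only on bounds for $\Delta$ and for the initial condition.*
2. *If $|\Delta|\le\bar\Delta$, then $|(\xi(t),y(t),w(t))|\le\varepsilon$ for all $t\ge t^*$, where $t^*$ depends only on a bound for the initial condition.*

*Proof.* By Lemma 7 and compactness of $\mathcal P$, there is $\varepsilon'>0$ such that $\max\{|z|,|x|,|w|\}\le\varepsilon'$ implies $|(\xi,y,w)|\le\varepsilon$. Apply Theorem 6 with accuracy $\varepsilon'$.

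Along any closed-loop solution of (17), start (18) from $v(0)=0$. By Lemma 7, bounded sets in either system of coordinates are bounded in the other, uniformly in $\mu$. Both points then follow from Theorem 6. $\square$

## 4. Examples

The first example shows that the order in Theorems 6 and 8 is optimal. For $r\ge2$, consider

$$
y^{(r)}=y^{(r-1)}+u+\Delta . \tag{20}
$$

This system belongs to $\mathcal C_0$. With $\xi=X$, $G=K=0$ and $\Gamma=1$, it also belongs to $\mathcal C_2$, with trivial zero dynamics.

**Theorem 9.** *Let (20), with $\Delta=0$, be controlled by $\dot w=f_c(y,w)$, $u=h_c(y,w)$, where $w\in\mathbb R^k$ and $f_c,h_c$ are $C^1$.*

1. *If $k=0$, then almost every solution is unbounded in forward time.*
2. *If $k\le r-2$, then the linearization at every closed-loop equilibrium has an eigenvalue with positive real part.*

*Consequently, among these controllers, the least order that achieves the conclusions of Theorem 8 for (20) is $1$. The least order that produces a Lyapunov stable equilibrium is $r-1$.*

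*Proof.* If $k=0$, the closed-loop vector field has divergence $1$. Let $\Omega_R$ be the closed set of initial states whose solutions stay in the closed ball of radius $R$ for all $t\ge0$. By Liouville's formula, $e^t\operatorname{vol}(\Omega_R)$ is at most the volume of that ball, for every $t\ge0$. Hence each $\Omega_R$ is a null set, and point (1) follows.

At an equilibrium, the characteristic polynomial of the linearized closed loop is

$$
s^{r-1}(s-1)\,p_1(s)-p_2(s), \tag{21}
$$

where $p_1$ is monic of degree $k$ and $\deg p_2\le k$. If $k\le r-2$, the coefficients of (21) in degrees $r-1$ and above are those of $(s-1)p_1(s)$. They sum to zero and the leading one is $1$, so one of them is negative.

A real monic polynomial whose roots all lie in the closed left half-plane has nonnegative coefficients. This proves point (2).

For $k=r-1$, polynomial division shows that a linear controller can make (21) equal to any monic polynomial of degree $2r-1$. Together with Theorem 8, this gives the final assertions. $\square$

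The second example illustrates the scope of Theorem 6. For $\mu\in[-1,1]$, consider

$$
\dot z=-z+ye^{y^2},\qquad y^{(r)}=z^3+\mu e^{y}\,\dot y^{\,r-1}+e^{\mu y}(u+\Delta).
$$

Property 2.2 holds with $\gamma_z(s)=2se^{s^2}$. Property 2.3 holds with $\gamma_0(s)=s^3$ and any $p\in(r-1,r)$. The gain of the inverse dynamics grows faster than any polynomial, and the ratio between the possible input gains is unbounded in $y$. One controller state nevertheless suffices, for every $r\ge2$.

## 5. Conclusions

For the classes $\mathcal C_0$ and $\mathcal C_2$, global boundedness and a prescribed ultimate bound, for disturbances below a prescribed level, are achieved by a smooth time-invariant controller with one state, whatever the relative degree. In general, no $C^1$ static feedback can do so. The count $r-1$ of the classical designs is the price of a stable equilibrium: for plant (20), it is the least order that gives one.

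The result concerns existence. The cells in (7) may be extremely short and the control amplitude very large, and the proof relies on exact output measurements and an ideal actuator. How the least order depends on a given sensor resolution or actuator bandwidth is left open.
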